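\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\up}{\underline{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title[The limit shape of draws in percolation games]{The limit shape of draws in percolation games on bistable, edge-weighted random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Give the edges of a Galton-Watson tree i.i.d.\ non-constant weights in $\{-1,0,1\}$. In the percolation game of Karmakar, Podder, Roy and Sadhukhan, two players take turns to push a token away from the root, each adding to her own capital the weights of the edges she uses. A player wins if her capital reaches a target $\kappa$, if her opponent's falls to $0$, or if her opponent cannot move. We ask from which initial capitals the game is drawn when $\kappa$ is large. We assume that the offspring distribution has finite mean, satisfies a bistability condition, and either allows leaves or gives every vertex at least two children. This includes the regular trees, and all Poisson, binomial and negative binomial trees on which the unweighted game has draws. We prove that the drawn positions, scaled by $\kappa$, have a limit shape, and that this shape is always a kite, possibly empty and possibly the whole square. Inside the kite the weights are asymptotically irrelevant. Outside it, the richer player wins the games that would have been drawn without weights. On the binary tree with weights in $\{0,1\}$, the kite fills the square exactly when the probability $p_0$ of weight $0$ satisfies $p_0^2\geqslant 27/32$, and it retreats with an explicit square-root singularity. Proper kites occur on this tree for an open set of weight distributions. On regular trees of large degree, the kite can be empty even though a draw has positive probability from every position.
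\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $T$ be a rooted Galton-Watson tree whose edges carry independent weights, each equal to $s$ with probability $p_s$, for $s\in\{-1,0,1\}$. Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} introduced the following \emph{percolation game} on $T$. A token starts at the root, and two players, whose initial capitals are $i$ and $j$, take turns to move it to a child. The weight of the edge used is added to the capital of the mover. Reaching the \emph{target capital} $\kappa$ wins, whereas reaching $0$, or having no move, loses. If neither player can force a win, the game is drawn.

Our starting point is a dichotomy proved in \cite{KPRS}: when all three weights are possible, the probability of a draw either vanishes for all $(i,j)$ or is positive for all $(i,j)$. This treats all positions alike. Yet when the target is large, a player who is far ahead might be able to spend part of her lead on forcing the game to end. \emph{How large a lead does she need?} Equivalently, if the initial capitals are about $x\kappa$ and $y\kappa$, for which points $(x,y)$ of the unit square do draws persist as $\kappa\to\infty$?

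We now describe the answer informally. It holds under the assumptions in \S\ref{subsec:assumptions}: the weights are non-constant, and the offspring distribution has finite mean, is bistable, and either allows leaves or forbids single children. Theorem~\ref{thm:kite} shows that only two ratios matter, namely the ratio of the two capitals and the ratio of the two distances to the target. Each has a critical value. The richer player converts the draws into wins as soon as one of the ratios is more lopsided than its critical value, and two advantages that are separately insufficient never add up to a sufficient one. The drawn positions therefore form a \emph{kite}, whose axis is the diagonal of the square. Theorem~\ref{thm:semi} shows that the kite cannot shrink abruptly when the weight distribution is perturbed.

The kite may be empty, and it may be the whole square. It is less clear that anything in between occurs, and Theorem~\ref{thm:binary} shows that it does. For the binary tree with $p_{-1}=0$, it gives the exact value of $p_0$ at which the kite fills the square, and the asymptotic shape just below that value. Corollary~\ref{cor:open} deduces that proper kites occur on this tree for an open set of weight distributions. Finally, Theorem~\ref{thm:large} shows that on regular trees of large degree, with $p_{-1}=0$, the opening of the kite is a second phase transition, well separated from the one found in \cite{KPRS}.

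\subsection{Organization of the rest of the paper}
Related work is discussed in \S\ref{sec:literature}. The game and our assumptions are set out in \S\ref{sec:model}, the results are stated in \S\ref{sec:results}, and their meaning and limitations are discussed in \S\ref{sec:discussion}. All proofs are in \S\ref{sec:proofs}. The tools for Theorems~\ref{thm:kite} and \ref{thm:semi} are developed in \S\ref{subsec:notation}--\S\ref{subsec:construction} and assembled in \S\ref{subsec:proof_kite}. The remaining subsections treat the examples.

\section{Literature review and motivations for studying large targets}\label{sec:literature}
Without weights, the game is the \emph{normal game} of Holroyd and Martin \cite{HM}. The case $\kappa=2$ is the game with traps and targets of \cite{KPRS23}. For general $\kappa$, the probabilities of the outcomes are identified in \cite{KPRS} with the extreme fixed points of a map in $(\kappa-1)^2$ variables. That paper gives exact criteria for draws when $\kappa=2$, for four families of offspring distributions, and sufficient criteria when $\kappa=3$. We know of no earlier result on the limit $\kappa\to\infty$.

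Min-max games with a single running score were studied by Devroye and Kamoun \cite{DK}, who proved a law of large numbers for the value. For uniform $\pm1$ weights on regular trees, Angel, Ray and Spinka \cite{ARS} proved that the value is tight, with doubly exponential tails, and that it converges in distribution when each vertex has at least three children. Our inequality \eqref{eq:sandwich}, and the doubly exponential decay that we draw from it, are the analogues of their Proposition~3.1. Those games have a fixed horizon and one score, so the question of a limit shape does not arise for them. It needs the two separate capitals of \cite{KPRS}.

As a function of the two capitals, the probability of winning solves a bistable equation on a square in $\Z^2$. A macroscopic region of draws corresponds to an interface that is pinned by the lattice. Pinning of planar fronts in bistable lattice differential equations, and its dependence on direction, is a classical subject; see \cite{Keener,CMV,HMP}. For monotone cellular automata with two states, it is also classical that the stable directions determine which polygons can be held; see \cite{Toom,BSU}. Our Lemma~\ref{lem:glue} is an argument of that kind.

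The difficulty here is that our states are real numbers, and that a draw has to be maintained forever. An arbitrarily small influence from a distant side of the square might decide whether an interface moves. In particular, a defence that works for one target may rely on occasionally winning the game outright, and a larger target takes this option away. The main step of the paper, Lemma~\ref{lem:patch}, removes that reliance exactly, with no stability assumption on the interface. This is why Theorem~\ref{thm:kite} has no exceptional weight distributions.

\section{Model description}\label{sec:model}
\subsection{The game on a random edge-weighted tree}
Let $\chi$ be the offspring distribution of $T$, with probability generating function $G$ and mean $m$. We write $T_m$ for the tree in which every vertex has $m$ children. The weighted tree is known to both players, $P_1$ and $P_2$. They start with capitals $i$ and $j$ in $\{1,\ldots,\kappa-1\}$, and $P_1$ moves first. A player whose move brings her capital to $\kappa$ wins at once, and one whose move brings it to $0$ loses at once. Otherwise the turn passes, and a player who has to move from a leaf loses.

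Let $w^\kappa_{i,j}$ and $\ell^\kappa_{i,j}$ be the probabilities that $P_1$ and $P_2$, respectively, can force a win. The probability of a draw is $d^\kappa_{i,j}=1-w^\kappa_{i,j}-\ell^\kappa_{i,j}$.

\subsection{The normal game, and our assumptions}\label{subsec:assumptions}
Let $w_*$ and $w^*$ be the smallest and the largest fixed points in $[0,1]$ of
\[
f(x)=1-G\big(1-G(x)\big).
\]
By \cite{HM}, the first player wins, loses and draws the normal game on $T$ with respective probabilities
\[
w_*,\qquad \ell_*=1-w^*,\qquad d_*=w^*-w_*.
\]
If $\chi(0)=0$, then $w_*=\ell_*=0$ and $d_*=1$. We work under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The weights are not constant: $\max\{p_{-1},p_0,p_1\}<1$.
\item\label{A2} The mean $m$ is finite, and $\chi$ is \emph{bistable}: $f$ has exactly three fixed points $w_*<\alpha<w^*$ in $[0,1]$, and $f'(w_*)<1<f'(\alpha)$.
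\item\label{A3} Either $\chi(0)>0$, or $\chi(0)=\chi(1)=0$.
\end{enumerate}

\section{Main results of this paper}\label{sec:results}
For $(x,y)\in(0,1)^2$, define the ratio of the capitals and the ratio of the distances to the target by
\[
\sigma(x,y)=\frac{\min\{x,y\}}{\max\{x,y\}},\qquad \tau(x,y)=\frac{\min\{1-x,1-y\}}{\max\{1-x,1-y\}}.
\]

\begin{theorem}\label{thm:kite}
Assume \ref{A1}--\ref{A3}. There is a pair $(\sigma_*,\tau_*)\in[0,1)^2\cup\{(1,1)\}$ with the following property. If $\kappa\to\infty$ and $(i,j)/\kappa\to(x,y)\in(0,1)^2$, then, writing $\sigma=\sigma(x,y)$ and $\tau=\tau(x,y)$,
\[
\big(w^\kappa_{i,j},\ell^\kappa_{i,j},d^\kappa_{i,j}\big)\longrightarrow
\begin{cases}
(w_*,\ \ell_*,\ d_*) & \text{if } \sigma>\sigma_* \text{ and } \tau>\tau_*,\\
(w_*+d_*,\ \ell_*,\ 0) & \text{if } x>y, \text{ and either } \sigma<\sigma_* \text{ or } \tau<\tau_*,\\
(w_*,\ \ell_*+d_*,\ 0) & \text{if } x<y, \text{ and either } \sigma<\sigma_* \text{ or } \tau<\tau_*.
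\end{cases}
\]
\end{theorem}

We call $\mathcal K=\{\sigma>\sigma_*,\ \tau>\tau_*\}$ the \emph{kite}. It is empty if $\sigma_*=\tau_*=1$. Otherwise it is the open quadrilateral with vertices
\[
(0,0),\quad (x_*,\sigma_*x_*),\quad (1,1),\quad (\sigma_*x_*,x_*),\qquad\text{where } x_*=\frac{1-\tau_*}{1-\sigma_*\tau_*}.
\]
It is the whole square if $\sigma_*=\tau_*=0$. We call it \emph{proper} if it is neither empty nor the whole square.

The theorem applies to all four families of \cite[Theorem~4.4]{KPRS}, whenever the normal game has draws.

\begin{proposition}\label{prop:families}
Let $\chi$ be Poisson, binomial, negative binomial, or supported on $\{0,k\}$ for some $k\geqslant2$, and exclude the trivial case $\chi(1)=1$. If $d_*>0$, then \ref{A2} and \ref{A3} hold. In particular, they hold for $T_m$ with $m\geqslant 2$, and for Poisson$(\lambda)$ with $\lambda>e$.
\end{proposition}

The next result concerns the dependence of the kite on the weights.

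\begin{theorem}\label{thm:semi}
Fix $\chi$ satisfying \ref{A2} and \ref{A3}. On the set of $(p_{-1},p_0,p_1)$ satisfying \ref{A1}, the functions $\sigma_*$ and $\tau_*$ are upper semicontinuous. Both vanish when $p_0$ is sufficiently close to $1$.
\end{theorem}

When $p_{-1}=0$, nobody can be ruined, and on a regular tree the game is a race to the target. Here we can say more.

\begin{theorem}\label{thm:binary}
Let $T=T_2$, $p_{-1}=0$ and $0<p_0<1$. The kite is the whole square if and only if $p_0^2\geqslant 27/32$. As $p_0^2\uparrow 27/32$, we eventually have $\sigma_*=0$, and
\[
\tau_*\sim\frac{16\sqrt2}{3\pi\,(8-3\sqrt6)}\ \sqrt{\frac{27}{32}-p_0^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:open}
On $T_2$, the kite is proper for a non-empty open set of weight distributions in which $p_{-1}$, $p_0$ and $p_1$ are all strictly positive.
\end{corollary}

\begin{theorem}\label{thm:large}
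Fix $\gamma\in(0,1)$. Let $T=T_m$, $p_{-1}=0$ and $0<p_0<1$, and put $\nu=mp_0^m$. For all sufficiently large $m$, the following hold.
\begin{enumerate}[(i)]
\item If $e\leqslant\nu\leqslant(1-\gamma)\log m$, then $d^\kappa_{i,j}>0$ for all $\kappa\geqslant2$ and all $i,j\in\{1,\ldots,\kappa-1\}$, but the kite is empty.
\item If $\nu\geqslant(1+\gamma)\log m$, then the kite is the whole square.
\end{enumerate}
\end{theorem}

\section{Discussions pertaining to the results of \S\ref{sec:results}}\label{sec:discussion}
A player who wins the normal game on a locally finite tree can do so within a bounded number of moves \cite{HM}. She then also wins the weighted game, once both capitals are far enough from $0$ and $\kappa$. Theorem~\ref{thm:kite} is therefore a statement about the event that the normal game is drawn. Conditionally on that event, and with probability tending to $1$, the weighted game is drawn inside the kite, and is won by the richer player strictly outside it. When $d_*=0$ there is nothing to decide: $d^\kappa_{i,j}\to0$ throughout the open square.

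In a race, $1/\tau_*$ acts as an exchange rate. The leader can force her way to the target, but each unit that she gains allows her opponent to gain about $1/\tau_*$ units. Near the threshold of Theorem~\ref{thm:binary}, gaining one unit requires the recursion to pass through a narrow bottleneck. The square root arises as in the intermittency of Pomeau and Manneville \cite{PM}. The number $27/32$ comes from the same cubic as the threshold $(27/32)^{1/3}$ for the escape game with binary branching in \cite{HM}.

Some questions remain open. We make no claim on the boundary of the kite, or on the diagonal when the kite is empty. We do not treat offspring distributions with $\chi(0)=0<\chi(1)$, or those with $d_*>0$ that fail \ref{A2}. We have no general formula for $(\sigma_*,\tau_*)$, and we do not know whether both numbers can lie strictly between $0$ and $1$.

\section{Formal proofs}\label{sec:proofs}
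\subsection{Notations and preliminary observations}\label{subsec:notation}
We assume \ref{A1}--\ref{A3} up to the end of \S\ref{subsec:proof_kite}. Constants never depend on $\kappa$. Points of $\Z^2$ are written $z=(i,j)$, and we put
\[
\Lambda=\{1,\ldots,\kappa-1\}^2,\qquad \xi=(1,-1),\qquad \up=\min\{p_s:p_s>0\}.
\]
The \emph{successors} of $z$ are the points $z+(s,t)$ with $p_sp_t>0$. Let $(X_k)$ be the random walk that takes the step $(s,t)$ with probability $p_sp_t$, and let $K$ be its transition operator. By \ref{A1}, the walk leaves every finite set almost surely.

The decreasing map $1-G$ permutes the fixed points of $f$. Hence
\begin{equation}\label{eq:swap}
G(w_*)=1-w^*,\qquad G(w^*)=1-w_*,\qquad \rho:=f'(w_*)=f'(w^*)=G'(w_*)G'(w^*)<1.
\end{equation}
The iterates $f^k(x)$ converge monotonically to $w_*$ if $x<\alpha$, and to $w^*$ if $x>\alpha$.

For $u:\Z^2\to[0,1]$ and $z\in\Z^2$, define
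\begin{equation}\label{eq:Q}
A_s=\sum_t p_t\,u(i+s,j+t),\qquad A=\sum_s p_s\big(1-G(A_s)\big),\qquad Qu(z)=1-G(A).
\end{equation}
The operator $Q$ preserves order, commutes with translations, and maps the constant $x$ to the constant $f(x)$. The derivative of $Qu(z)$ with respect to $u(i+s,j+t)$ is $p_sp_tG'(A)G'(A_s)$. We call the numbers $G'(A)G'(A_s)$, for $p_s>0$, the \emph{multipliers} of $u$ at $z$. They are at most $m^2$, they depend continuously on the values of $u$ at the successors of $z$, and they equal $f'(x)$ if all these values equal $x$. Suppose that $u\leqslant u'$ at the successors of $z$, and that the multipliers at $z$ of all convex combinations of $u$ and $u'$ lie in $[r,r']$. Then
\begin{equation}\label{eq:mvt}
r\,K(u'-u)(z)\leqslant Qu'(z)-Qu(z)\leqslant r'K(u'-u)(z).
\end{equation}

\subsection{The recurrence relations arising from the game}
We use the following facts from \cite[\S\S6.1--6.2]{KPRS}. The probability $w^\kappa_{i,j}$ is non-decreasing in $i$ and non-increasing in $j$. On $\Lambda$, the probabilities $w^\kappa$ and $\ell^\kappa$ are the increasing limits of the sequences defined by $w^{(0)}=\ell^{(0)}=0$ and
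\begin{equation}\label{eq:rec}
\ell^{(n+1)}_{i,j}=G\Big(\sum_sp_sw^{(n)}_{j,i+s}\Big),\qquad w^{(n+1)}_{i,j}=1-G\Big(1-\sum_sp_s\ell^{(n)}_{j,i+s}\Big),
\end{equation}
where $w^{(n)}_{j,0}=\ell^{(n)}_{j,\kappa}=1$ and $w^{(n)}_{j,\kappa}=\ell^{(n)}_{j,0}=0$.

Write $w(z)=w^\kappa_{i,j}$ for $z\in\Lambda$, and extend $w$ to $\Z^2$ as follows. Put $w=1$ if $i\geqslant\kappa$, and $w=0$ if $i\leqslant0$. For $0<i<\kappa$, put $w=1$ if $j\leqslant0$, and $w=0$ if $j\geqslant\kappa$. The extension is still monotone in each coordinate.

\begin{lemma}\label{lem:compare}
We have $w\leqslant Qw$ on $\Lambda$, with equality if $i\geqslant2$ or $\chi(0)=0$. If $V:\Z^2\to[0,1]$ satisfies $QV\leqslant V$ on $\Lambda$ and $V\geqslant w$ on $\{0,\ldots,\kappa\}^2\setminus\Lambda$, then $w\leqslant V$ on $\Lambda$.
\end{lemma}
\begin{proof}
Extend $w^{(n)}$ in the same way as $w$. By \eqref{eq:rec}, the term $G(A_s)$ in $Qw^{(n)}(z)$ equals $\ell^{(n+1)}_{j,i+s}$, except when $i+s=0$. In that case the former is $\chi(0)$ and the latter is $0$. Thus $w^{(n+2)}\leqslant Qw^{(n)}$ on $\Lambda$, with equality in the stated cases. Letting $n\to\infty$ gives the first claim. The second follows since $w^{(2n)}\leqslant V$ on $\Lambda$ by induction.
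\end{proof}

The values of $w$ at $z$ and at its successors lie between $w(z-\xi)$ and $w(z+\xi)$. Therefore
\begin{equation}\label{eq:sandwich}
f\big(w(z-\xi)\big)\leqslant w(z)\leqslant f\big(w(z+\xi)\big)\qquad\text{for } z\in\Lambda \text{ with } i\geqslant2.
\end{equation}
If $z_\kappa/\kappa\to\ba\in(0,1)^2$, iterating gives $f^k(0)\leqslant w(z_\kappa)\leqslant f^k(1)$ for each fixed $k$ and all large $\kappa$. Hence
\begin{equation}\label{eq:range}
w_*\leqslant\liminf_{\kappa\to\infty} w(z_\kappa)\leqslant\limsup_{\kappa\to\infty} w(z_\kappa)\leqslant w^*.
\end{equation}
We say that \emph{$w\to c$ at $\ba$} if $w(z_\kappa)\to c$ for every such sequence.

\subsection{The interface has bounded width}
Put $\nabla(z)=w(z+\xi)-w(z-\xi)\geqslant0$. The sum of $\nabla$ over an antidiagonal $z+\Z\xi$ is $2$. Thus, for $c>0$, \emph{each antidiagonal contains at most $2/c$ points with $\nabla\geqslant c$}.

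\begin{lemma}\label{lem:thin}
For each $\epsilon>0$ there is $c>0$ such that, whenever $z\in\Lambda$, $i\geqslant2$ and $\nabla(z)<c$, the value $w(z)$ is within $\epsilon$ of $w_*$ or of $w^*$.
\end{lemma}
\begin{proof}
Since $f'(\alpha)>1$, we may take $\epsilon$ so small that $I=[\alpha-3\epsilon,\alpha+3\epsilon]$ is contained in $(w_*+\epsilon,w^*-\epsilon)$ and all multipliers of $I$-valued functions are at least $1$. By \eqref{eq:sandwich}, both $w(z)$ and $f(w(z))$ lie between $f(w(z-\xi))$ and $f(w(z+\xi))$, so $|f(w(z))-w(z)|\leqslant m^2\nabla(z)$. We can therefore choose $c\in(0,\epsilon)$ so that the hypotheses force $w(z)$ to be within $\epsilon$ of a fixed point of $f$. It remains to show that the set
\[
Z=\{z\in\Z^2:\nabla(z)<c,\ |w(z)-\alpha|\leqslant2\epsilon\}
\]
is empty.

Let $z\in Z$. Then $0<w(z\pm\xi)<1$, so $z\pm\xi\in\Lambda$. Hence $z\in\Lambda$ and $i\geqslant2$, and the choice of $c$ gives $|w(z)-\alpha|\leqslant\epsilon$. Every successor of $z$ thus satisfies $|w-\alpha|\leqslant2\epsilon$, and either belongs to $Z$ or satisfies $\nabla\geqslant c$.

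Let $u^\pm$ be the projections of $w(\cdot\pm\xi)$ onto $I$. At the successors of $z$ we have
\[
w(\cdot-\xi)\leqslant u^-\leqslant u^+\leqslant w(\cdot+\xi),\qquad u^+-u^-\geqslant\nabla\wedge c.
\]
Lemma~\ref{lem:compare} and \eqref{eq:mvt} now give
\[
\nabla(z)\geqslant Qw(z+\xi)-Qw(z-\xi)\geqslant Qu^+(z)-Qu^-(z)\geqslant K(\nabla\wedge c)(z).
\]
So $\nabla\wedge c$ is superharmonic on the finite set $Z$, and equals $c$ at the point where the walk leaves $Z$. Optional stopping gives $\nabla\geqslant c$ on $Z$. Hence $Z$ is empty.
\end{proof}

\subsection{Patches, and how they are glued together}
A \emph{patch} is a triple $(V,B,h)$, where $V:\Z^2\to[0,1]$ equals $1$ outside a finite set, $B\subset\Z^2$ is finite, $h\in(w_*,\alpha)$, and
\begin{equation}\label{eq:patch}
V\geqslant h\ \text{ on } B,\qquad QV(z)<V(z)\ \text{ whenever } z\notin B \text{ and } V(z)<1.
\end{equation}
The patch \emph{fits} a cone $C\subset\mathbb R^2$ if there is a point $z_0\in\Z^2$ with $V(z_0)<h$ and $B\subset z_0+C$. We use the cones
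\[
C(\sigma_0,\tau_0)=\{(x,y):y\geqslant\sigma_0x,\ \tau_0y\geqslant x\},\qquad \sigma_0,\tau_0\in(0,1].
\]
For $\sigma_0,\tau_0<1$, the linear forms $L_0=y-x$, $L_1=y-\sigma_0x$ and $L_2=\tau_0y-x$ satisfy
\begin{equation}\label{eq:forms}
L_0=\frac{1-\tau_0}{1-\sigma_0\tau_0}\,L_1+\frac{1-\sigma_0}{1-\sigma_0\tau_0}\,L_2.
\end{equation}
Both coefficients lie in $(0,1)$. In particular, $C(\sigma_0,\tau_0)$ is contained in $C(\sigma_0,1)$ and in $C(1,\tau_0)$.

Let $\Delta=\{(x,y):0<y<x<1\}$. The map $(\sigma,\tau)$ is a homeomorphism from $\Delta$ onto $(0,1)^2$.

\begin{lemma}\label{lem:glue}
Let $\sigma_0,\tau_0\in(0,1)$, and suppose that some patch fits both $C(\sigma_0,1)$ and $C(1,\tau_0)$. Then $w\to w_*$ at every $\bb\in\Delta$ with $\sigma(\bb)>\sigma_0$ and $\tau(\bb)>\tau_0$.
\end{lemma}
\begin{proof}
Let $z_1$ and $z_2$ be the points that witness the two fits, and put $B_k=B-z_k$. Then $L_0\geqslant0$ and $L_k\geqslant0$ on $B_k$, for $k=1,2$. Choose $J$ with $|L_1|,|L_2|\leqslant J$ on $B_1\cup B_2$, and set
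\[
\Omega=\{v\in\Z^2:L_1(v)\geqslant0,\ L_2(v)\geqslant0,\ L_0(v)\geqslant2J\}.
\]
By \eqref{eq:forms}, each $v\in\Omega$ has $L_2(v)\geqslant J$ or $L_1(v)\geqslant J$. In the first case $v+B_1\subset\Omega$, and in the second $v+B_2\subset\Omega$. Choose $k(v)$ with $v+B_{k(v)}\subset\Omega$, and define
\[
U(z)=\min_{v\in\Omega}V\big(z-v+z_{k(v)}\big).
\]
Then $U<h$ on $\Omega$, and $U=1$ outside a bounded-distance neighbourhood of $C(\sigma_0,\tau_0)$.

We claim that $QU\leqslant U$ on all of $\Z^2$. Let $v$ attain the minimum at $z$, and put $z'=z-v+z_{k(v)}$. If $z'\in B$, then $z\in v+B_{k(v)}\subset\Omega$, so that $h\leqslant V(z')=U(z)<h$, which is impossible. Hence $z'\notin B$, and $QU(z)\leqslant QV(z')\leqslant V(z')=U(z)$.

For small $\gamma>0$, the point $\bb$ lies in the interior of
\[
\{(x,y):y-\sigma_0x\geqslant\gamma,\ (1-x)-\tau_0(1-y)\geqslant\gamma\}.
\]
This set is a translate $\mathbf o+C(\sigma_0,\tau_0)$, and it is at positive distance from the sides $y=0$ and $x=1$ of the unit square. For large $\kappa$, the function $U(\cdot-\lfloor\kappa\mathbf o\rfloor)$ therefore equals $1$ on the sides $j=0$ and $i=\kappa$ of $\{0,\ldots,\kappa\}^2$. By Lemma~\ref{lem:compare}, it dominates $w$ on $\Lambda$.

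If $z_\kappa/\kappa\to\bb$, it follows that $w(z_\kappa+k\xi)<h$ for each fixed $k$ and all large $\kappa$. Then $w(z_\kappa)\leqslant f^k(h)$ by \eqref{eq:sandwich}. Since $f^k(h)\to w_*$, the lemma follows from \eqref{eq:range}.
\end{proof}

\subsection{Construction of patches}\label{subsec:construction}
We now perturb $w$ itself into a patch whose exceptional set lies above, or close to, the diagonal. Put $\alpha'=(w_*+\alpha)/2$.

\begin{lemma}\label{lem:patch}
Fix $\beta\in(0,1)$. For every sufficiently large $\kappa$, there is a patch $(V,B,h)$ such that
\begin{enumerate}[(i)]
\item $B\subset\{z\in\Lambda:i-j\leqslant\beta\kappa\}$;
\item $V(z)<h$ for every $z\in\Lambda$ with $i-j>\beta\kappa$ and $w(z)\leqslant f^{\lfloor\beta\kappa\rfloor}(\alpha')$.
\end{enumerate}
\end{lemma}

In both cases of \ref{A3}, the function $V$ has the form $\min\{1,w-\psi+E\}$. The term $E$ lifts $V$ above the level $h$ on $B$. It does no harm where $Q$ is a contraction, but it may be amplified at the interface. There it is outweighed by $\psi$.

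\subsubsection{Proof of Lemma~\ref{lem:patch} when $\chi(0)=\chi(1)=0$}
Here $w_*=0$, $G(x)\leqslant x^2$, and $w=Qw$ on $\Lambda$. Let $\Theta(x)=\up\, G(\up^2x)$, which is strictly increasing and at most $x$. For $z\in\Lambda$, in the notation of \eqref{eq:Q}, we have
\begin{equation}\label{eq:AA}
w(z)\geqslant1-A=\sum_sp_sG(A_s),\qquad 1-w(z)=G(A),\qquad A\geqslant\sum_sp_s(1-A_s).
\end{equation}
Consequently, for every successor $z'$ of $z$,
\begin{equation}\label{eq:harnack}
w(z)\geqslant\Theta\big(w(z')\big),\qquad 1-w(z)\geqslant\Theta\big(1-w(z')\big).
\end{equation}

Let $\mathcal I_\epsilon=\{z:\epsilon\leqslant w(z)\leqslant1-\epsilon\}\subset\Lambda$. If $z\in\Lambda\setminus\mathcal I_\epsilon$, then by \eqref{eq:AA} either $G(A)<\epsilon$, or $G(A_s)<\epsilon/\up$ for all $s$ with $p_s>0$. Since $G'(0)=0$, we can fix $0<\epsilon<\Theta(\Theta(1/2))$ so small that
\begin{equation}\label{eq:contract}
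\text{at each } z\in\Lambda\setminus\mathcal I_\epsilon, \text{ every } u \text{ with } |u-w|\leqslant\epsilon \text{ has multipliers at most } 1/4.
\end{equation}
Put $\epsilon'=\Theta(\epsilon)$, $B=\{z\in\Lambda:i-j\leqslant1\}$ and $D=\Lambda\setminus B$. A \emph{path} is a sequence of points, each a successor of the previous one.

\medskip\noindent\emph{Step 1: every point of $\mathcal I_\epsilon$ is joined to $B$ by a path in $\mathcal I_{\epsilon'}$ with at most $2\kappa$ steps.}
Let $z\in\mathcal I_\epsilon\cap D$.

Suppose first that $p_0>0$, and fix $s\in\{-1,1\}$ with $p_s>0$. We claim that one of the successors $z+(s,0)$ and $z+(0,s)$ is in $\mathcal I_\epsilon$. Name them $z_-$ and $z_+$, where $z_-$ has the smaller value of $i-j$. Then $z_-\in\Lambda$ and $w(z_-)\leqslant w(z)\leqslant w(z_+)$. If the claim fails, then $w(z_-)<\epsilon$ and $w(z_+)>1-\epsilon$. The point $z'=z+(s,s)$ is a successor of both, and \eqref{eq:harnack} at $z_-$ gives $w(z')<1/2$. If $z_+$ were outside $\Lambda$, we would have $w(z')=1$. So $z_+\in\Lambda$, and \eqref{eq:harnack} at $z_+$ gives $1-w(z_+)\geqslant\Theta(1/2)>\epsilon$, a contradiction.

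Suppose next that $p_0=0$, so that the steps are $(\pm1,\pm1)$. The points $z-\xi$ and $z+(0,2)$ are in $\Lambda$. If $w(z+(0,2))\geqslant\epsilon$, take the path $z,\ z-\xi,\ z+(0,2)$. Otherwise \eqref{eq:harnack} gives $w(z+(1,1))<\Theta(1/2)$. Then $z+(1,1)\in\Lambda$, and \eqref{eq:harnack} gives $w(z+(2,0))<1/2$. In this case take the path $z,\ z+(1,1),\ z+(2,0)$. In both cases the last point is in $\mathcal I_\epsilon$, by monotonicity. The middle point is in $\Lambda$ and has $z$ as a successor, so it is in $\mathcal I_{\epsilon'}$.

Repeat these moves for as long as the current point is in $D$. The sum $i+j$ changes in a fixed direction, by $1$ for each single step or by $2$ for each pair of steps. So $B$ is reached within $2\kappa$ steps.

\medskip\noindent\emph{Step 2: the function $\psi$.}
Let $c_1=\min\{1,\up^2G'(\epsilon')G'(\up\epsilon'/2)\}>0$. Let $n(z)$ be the least number of steps of a path in $\mathcal I_{\epsilon'}$ from $z$ to $B$, and put
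\[
\psi(z)=\frac{\epsilon'}{2}\Big(\frac{c_1}{2}\Big)^{n(z)},
\]
with $\psi(z)=0$ if there is no such path. Then $w-\psi\geqslant0$. We claim that
\begin{equation}\label{eq:psiB}
Q(w-\psi)\leqslant w-2\psi\quad\text{on } D.
\end{equation}
This is clear where $\psi=0$. Otherwise, let $z'=z+(s,t)$ be the next point on a shortest path from $z$. Lowering $w$ at $z'$ alone, by at most $\psi(z')$, keeps $A_s\geqslant\up\epsilon'/2$. It can only increase $A$, which starts at a value of at least $G(A)=1-w(z)\geqslant\epsilon'$. Hence $Q(w-\psi)(z)\leqslant w(z)-c_1\psi(z')=w(z)-2\psi(z)$.

\medskip\noindent\emph{Step 3: the patch.}
Let $\eta=e^{-\kappa^2}$ and $h=2\eta$. Put $E=\eta$ on $D$ and $E=2\eta$ on $B$. Let $V=\min\{1,w-\psi+E\}$ on $\Lambda$, and $V=1$ elsewhere. Then $V\geqslant h$ on $B$, and (i) holds.

Let $z\in D$. Each successor of $z$ is in $\Lambda$ or has $w=1$, so it satisfies $0\leqslant V-(w-\psi)\leqslant2\eta$. If $z\notin\mathcal I_\epsilon$, then \eqref{eq:contract} and \eqref{eq:psiB} give $QV(z)\leqslant w(z)-2\psi(z)+\eta/2$. If $z\in\mathcal I_\epsilon$, then Step~1 gives $\psi(z)>2m^2\eta$ for large $\kappa$, and so
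\[
QV(z)\leqslant w(z)-2\psi(z)+2m^2\eta<w(z)-\psi(z).
\]
In both cases $QV(z)<w(z)-\psi(z)+E(z)$. This proves \eqref{eq:patch}.

Finally, $f^k(\alpha')\to0$ and $f(x)\leqslant mx^2$, so $f^k(\alpha')$ decays doubly exponentially in $k$. Hence $f^{\lfloor\beta\kappa\rfloor}(\alpha')<\eta$ for large $\kappa$, and (ii) follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:patch} when $\chi(0)>0$}
Now $0<w_*<w^*<1$ and $\rho>0$. Perturbations decay only exponentially, so we have to compare exponents. The comparison comes out in our favour because a point below the diagonal is closer to the side $i=\kappa$ than to $j=\kappa$, and closer to $j=0$ than to $i=0$.

\medskip\noindent\emph{Step 1: the constants.}
Let $\varphi(\lambda)=\sum_sp_se^{\lambda s}$ and $S=\{s\in\{-1,1\}:p_s>0\}$. For $s\in S$ and $r\in(0,1)$, the equation $r\varphi(s\lambda)=1$ has a unique solution $\lambda_s(r)>0$, which is continuous in $r$. Choose $0<\rho_-<\rho<\rho_+<1$ such that
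\begin{equation}\label{eq:rates}
\lambda_s(\rho_+)<\lambda_s(\rho_-)<(1+\beta)\lambda_s(\rho_+)\qquad\text{for } s\in S.
\end{equation}
Choose $\delta>0$ so that the multipliers of $u$ at $z$ lie in $(\rho_-,\rho_+)$ whenever the values of $u$ at the successors of $z$ are all within $2\delta$ of $w_*$, or all within $2\delta$ of $w^*$.

If $u\geqslant w_*/2$ at all successors of $z$, and $u\leqslant1-\chi(0)$ at one of them, then $A_s\geqslant w_*/2$ whenever $p_s>0$, and $A\geqslant\up\,(1-G(1-\up\chi(0)))>0$. So the multipliers of all such $u$ are at least some $c_0\in(0,1)$. Choose $\epsilon>0$ and then $n\geqslant2$ such that
\[
\epsilon<\min\big\{c_0\up^2\delta/6,\ \chi(0),\ w_*/4,\ \alpha-w_*\big\},\qquad f^{n-1}(0)\geqslant w_*-\epsilon.
\]

Let $R=\{n,\ldots,\kappa\}\times\{0,\ldots,\kappa-n\}$. We have $w=1$ on $R\setminus\Lambda$, and $w\geqslant w_*-\epsilon$ on $R$ by \eqref{eq:sandwich}. Let $D$ be the set of points of $R\cap\Lambda$ all of whose successors are in $R$, and let $B_0=(R\cap\Lambda)\setminus D$. A point of $B_0$ has either $j=\kappa-n$ with $1\in S$, or $i=n$ with $-1\in S$.

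On $D$ we have $w=Qw$. Each $z\in D$ has a successor in $\Lambda$, namely $z$ if $p_0>0$, and $z-\xi$ otherwise. Since $w\leqslant1-\chi(0)$ on $\Lambda$, the lower bound $c_0$ applies at $z$ to every $u$ lying between $w_*/2$ and $w$.

\medskip\noindent\emph{Step 2: singular points.}
Call $z\in D$ \emph{regular} if the values of $w$ at its successors are all within $\delta$ of $w_*$, or all within $\delta$ of $w^*$. Call it \emph{singular} otherwise. By Lemma~\ref{lem:thin}, applied with $\delta/2$, every $z\in D$ with sufficiently small $\nabla(z)$ is regular. Hence each antidiagonal contains at most $M$ singular points, for some constant $M$.

Moreover,
\begin{equation}\label{eq:singular}
w(z)>w_*+2\epsilon\quad\text{at every singular point } z.
\end{equation}
Indeed, suppose that $z\in D$ and $w(z)\leqslant w_*+2\epsilon$. Apply \eqref{eq:mvt} to $w$ and the constant $u=w_*-\epsilon$. Since $f(u)\geqslant u$, we get $c_0K(w-u)(z)\leqslant w(z)-f(u)\leqslant3\epsilon$. So $0\leqslant w-u\leqslant3\epsilon/(c_0\up^2)<\delta$ at all successors of $z$, and $z$ is regular.

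\medskip\noindent\emph{Step 3: the functions $E$ and $\psi$.}
Put $E=\sum_{s\in S}E_s$, where
\[
E_1(z)=3\epsilon\, e^{-\lambda_1(\rho_+)(\kappa-n-j)},\qquad E_{-1}(z)=3\epsilon\, e^{-\lambda_{-1}(\rho_+)(i-n)}.
\]
Then $\rho_+KE=E$. Also $0<E\leqslant6\epsilon$ on $R$, and $E\geqslant3\epsilon$ on $B_0$.

Let $r(z)=c_0/2$ at singular points, and $r(z)=\rho_-$ at all other points of $\Z^2$. Let $t_D$ be the exit time of the walk from $D$, and put
\[
\psi(z)=\epsilon\E_z\Big[\prod_{0\leqslant k<t_D}r(X_k)\Big].
\]
Then $0\leqslant\psi\leqslant\epsilon$, and $\psi=rK\psi$ on $D$. We claim that
\begin{equation}\label{eq:dominate}
E(z)/\psi(z)\to0\quad\text{as }\kappa\to\infty,\text{ uniformly over } z\in D \text{ with } i-j>\beta\kappa.
\end{equation}

Suppose that $1\in S$, and write $\lambda=\lambda_1(\rho_-)$. Let $t_1\geqslant t_D$ be the first time at which the first coordinate of the walk equals $\kappa$. Let $N$ be the number of visits to singular points before time $t_1$. Let $\widetilde\Prob$ be the law under which the first coordinate has step probabilities $\rho_-p_se^{\lambda s}$, while the second coordinate is unchanged. By convexity of $\varphi$, the first coordinate now has positive drift. Since $r\leqslant1$, a change of measure gives
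\[
\psi(z)\geqslant\epsilon\E_z\big[\rho_-^{t_1}(c_0/2)^N;\ t_1<\infty\big]=\epsilon\, e^{-\lambda(\kappa-i)}\,\widetilde\E_z\big[(c_0/2)^N\big].
\]
Under $\widetilde\Prob$, the two coordinates are independent walks with bounded, non-constant steps. So $X_k$ takes any given value with probability $O(1/k)$. By Chebyshev's inequality, the sum of its coordinates is within $k^{2/3}$ of its mean, except with probability $O(k^{-1/3})$. Since each antidiagonal has at most $M$ singular points, $X_k$ is singular with probability $O(k^{-1/3})$.

For a suitable constant $C$, we have $t_1\leqslant C\kappa$ with $\widetilde\Prob$-probability at least $3/4$. The expected number of visits to singular points up to time $C\kappa$ is $O(\kappa^{2/3})$. By Markov's inequality, $N=O(\kappa^{2/3})$ with probability at least $1/2$. Therefore
\[
\psi(z)\geqslant\exp\big\{-\lambda_1(\rho_-)(\kappa-i)-O(\kappa^{2/3})\big\}.
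\]
If $i-j>\beta\kappa$, then $\kappa-j>(\kappa-i)+\beta\kappa$, and so
\[
\log\frac{\psi(z)}{E_1(z)}\geqslant\big\{(1+\beta)\lambda_1(\rho_+)-\lambda_1(\rho_-)\big\}\kappa-O(\kappa^{2/3}).
\]
This tends to infinity by \eqref{eq:rates}.

If $-1\in S$, we tilt the second coordinate downwards instead, and stop when it reaches $0$. The same argument gives $\psi(z)\geqslant\exp\{-\lambda_{-1}(\rho_-)j-O(\kappa^{2/3})\}$. Since $i>j+\beta\kappa$, this yields $E_{-1}(z)/\psi(z)\to0$. So \eqref{eq:dominate} holds.

\medskip\noindent\emph{Step 4: the patch.}
Let $V=\min\{1,w-\psi+E\}$ on $R$, and $V=1$ elsewhere. Let $h=w_*+\epsilon$, and let $B$ consist of $B_0$ and the singular points with $i-j\leqslant\beta\kappa$. Points of $B_0$ have $i-j\leqslant n$, so (i) holds for large $\kappa$. On $B_0$ we have $w-\psi+E\geqslant(w_*-\epsilon)-\epsilon+3\epsilon=h$. On the rest of $B$, we have $V\geqslant h$ by \eqref{eq:singular}.

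On $R\setminus\Lambda$, we have $QV\leqslant1-\chi(0)<1-\epsilon\leqslant V$. At points of $D$ we use \eqref{eq:mvt} twice, passing from $w$ to $w-\psi$ and then to $V$. At a regular point this gives
\[
QV<w-\rho_-K\psi+\rho_+KE=w-\psi+E.
\]
At a singular point outside $B$, it gives
\[
QV\leqslant w-c_0K\psi+m^2KE=w-2\psi+(m^2/\rho_+)E<w-\psi
\]
for large $\kappa$, by \eqref{eq:dominate}. This proves \eqref{eq:patch}.

Finally, the points in (ii) lie in $R$ for large $\kappa$. They satisfy $w\leqslant w_*+o(1)$ and $E=o(1)$ uniformly, so $V<h$ there. \qed

\subsection{Proof of Theorems~\ref{thm:kite} and \ref{thm:semi}}\label{subsec:proof_kite}
Let $\mathcal A$ be the set of $\ba\in\Delta$ for which there are points $z_\kappa$ with $z_\kappa/\kappa\to\ba$ and a subsequence along which $\limsup w(z_\kappa)<w^*$. We say that this subsequence \emph{witnesses} $\ba$.

\begin{lemma}\label{lem:fit}
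Let $\ba\in\mathcal A$, $\sigma(\ba)<\sigma_0<1$ and $\tau(\ba)<\tau_0<1$. If $\beta$ is small enough, then for all large $\kappa$ in a witnessing subsequence, the patch of Lemma~\ref{lem:patch} fits $C(\sigma_0,\tau_0)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:thin} and monotonicity, there is a constant $M'$ such that $w(z_\kappa-M'\xi)\leqslant\alpha'$ for large $\kappa$ in the subsequence. By \eqref{eq:sandwich}, the point $z_0=z_\kappa-(M'+\lfloor\beta\kappa\rfloor)\xi$ satisfies $w(z_0)\leqslant f^{\lfloor\beta\kappa\rfloor}(\alpha')$. Also $z_0/\kappa\to\ba-\beta\xi$. If $\ba=(x,y)$ and $3\beta<x-y$, then Lemma~\ref{lem:patch}(ii) gives $V(z_0)<h$.

The hypotheses on $\sigma_0$ and $\tau_0$ show that $(0,0)$, $(1,1)$ and $(0,1)$ are interior points of $\ba+C(\sigma_0,\tau_0)$. By convexity and compactness, for small $\beta$ the set $\{(x',y')\in[0,1]^2:x'-y'\leqslant\beta\}$ lies in the interior of $\ba-\beta\xi+C(\sigma_0,\tau_0)$. Lemma~\ref{lem:patch}(i) then gives $B\subset z_0+C(\sigma_0,\tau_0)$ for large $\kappa$.
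\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kite}]
We first show that, for $\ba,\ba'\in\mathcal A$ and $\bb\in\Delta$,
\begin{equation}\label{eq:key}
\sigma(\bb)>\sigma(\ba)\ \text{ and }\ \tau(\bb)>\tau(\ba')\quad\Longrightarrow\quad w\to w_*\text{ at }\bb.
\end{equation}
Suppose that one subsequence witnesses both $\ba$ and $\ba'$. Choose $\sigma_0\in(\sigma(\ba),\sigma(\bb))$ and $\tau_0\in(\tau(\ba'),\tau(\bb))$. Apply Lemma~\ref{lem:fit} to $\ba$ and to $\ba'$, with the same $\beta$ and the same $\kappa$. We obtain a single patch that fits $C(\sigma_0,\tau_1)$ and $C(\sigma_1,\tau_0)$, for some $\sigma_1,\tau_1<1$. It fits the larger cones $C(\sigma_0,1)$ and $C(1,\tau_0)$, so Lemma~\ref{lem:glue} gives \eqref{eq:key}.

In particular, \eqref{eq:key} holds when $\ba=\ba'$. So every point of $\mathcal A$ can be approximated by points at which $w\to w_*$, and these are witnessed by the full sequence. Replacing $\ba$ and $\ba'$ by such points proves \eqref{eq:key} in general.

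Define $\sigma_*=\inf_{\mathcal A}\sigma$ and $\tau_*=\inf_{\mathcal A}\tau$, with both equal to $1$ if $\mathcal A$ is empty. By \eqref{eq:key}, $w\to w_*$ at every point of $\Delta$ with $\sigma>\sigma_*$ and $\tau>\tau_*$. A point of $\Delta$ with $\sigma<\sigma_*$ or $\tau<\tau_*$ is not in $\mathcal A$, so $w\to w^*$ there, by \eqref{eq:range}.

Letting $n\to\infty$ in \eqref{eq:rec} gives $\ell^\kappa_{i,j}=G(\sum_sp_sw^\kappa_{j,i+s})$. By \eqref{eq:swap}, at the point $(x,y)$ we therefore have
\begin{equation}\label{eq:ell}
\ell^\kappa_{i,j}\to\ell_*\ \text{ if } w\to w_* \text{ at }(y,x),\qquad \ell^\kappa_{i,j}\to1-w_*\ \text{ if } w\to w^* \text{ at }(y,x).
\end{equation}

It remains to find the limit of $w$ when $x\leqslant y$. If $\mathcal A\neq\emptyset$, then $w\to w_*$ at $(x+\gamma,x-\gamma)$ for small $\gamma>0$. Monotonicity and \eqref{eq:range} give $w\to w_*$ at $(x,y)$. If $\mathcal A=\emptyset$ and $x<y$, then $\ell^\kappa_{i,j}\to1-w_*$ by \eqref{eq:ell}, and again $w\to w_*$ by \eqref{eq:range}. Together with \eqref{eq:ell}, these limits give all three cases of the theorem.
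\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Upper semicontinuity is trivial where $\sigma_*=\tau_*=1$. Otherwise, let $\sigma_*<\sigma_0<1$ and $\tau_*<\tau_0<1$. There is $\ba\in\mathcal K\cap\Delta$ with $\sigma(\ba)<\sigma_0$ and $\tau(\ba)<\tau_0$. By Lemma~\ref{lem:fit}, some patch fits $C(\sigma_0,\tau_0)$. The weight distribution enters \eqref{eq:patch} only through finitely many strict inequalities, so the same triple is a patch for all nearby distributions. For these, Lemma~\ref{lem:glue} gives $\sigma_*\leqslant\sigma_0$ and $\tau_*\leqslant\tau_0$.

For the last claim, let $V=\alpha'$ at the origin and $V=1$ elsewhere, and take $h\in(\alpha',\alpha)$. As $p_0\to1$, we have $QV(0,0)\to f(\alpha')<\alpha'$. So for $p_0$ close to $1$, the triple $(V,\emptyset,h)$ is a patch that fits every cone.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:families}}
Assumption \ref{A3} is clear. If $G$ is affine or $\chi$ is geometric, then $f$ is a M\"obius map other than the identity. It cannot then have three fixed points, whereas $d_*>0$ supplies three: $w_*$, $w^*$, and the fixed point $\alpha$ of $1-G$ between them.

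In all other cases, up to affine changes of its argument and its value, $G$ is $e^x$ or a power $x^k$ with $|k|>1$. These have negative Schwarzian derivative, a property preserved by composition; see \cite{Singer}. So $f$ has negative Schwarzian derivative on $(0,1)$, which means that $(f')^{-1/2}$ has positive second derivative. Thus $f'=1$ has at most two solutions in $(0,1)$. By Rolle's theorem, there is one in $(w_*,\alpha)$ and one in $(\alpha,w^*)$, and $f$ has no fourth fixed point. By strict convexity, $f'>1$ strictly between the two solutions, and $f'<1$ on either side of them. This proves \ref{A2}.

Finally, $d_*=1$ for $T_m$, and $d_*>0$ for Poisson$(\lambda)$ exactly when $\lambda>e$ \cite{HM}. \qed

\subsection{Proof of Theorems~\ref{thm:binary} and \ref{thm:large}}
Let $T=T_m$ and $p_{-1}=0$. For $a,b\geqslant1$, the number $q_{a,b}=1-w^\kappa_{\kappa-a,\kappa-b}$ does not depend on $\kappa>\max\{a,b\}$. It is non-decreasing in $a$ and non-increasing in $b$. With $\Phi(y)=1-(1-y)^m$, the equation $w=Qw$ reads
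\begin{equation}\label{eq:race}
q_{a,b}=\big(p_0r_{a,b}+p_1r_{a-1,b}\big)^m,\qquad r_{a,b}=\Phi\big(p_0q_{a,b}+p_1q_{a,b-1}\big),
\end{equation}
where $q_{a,0}=1$ and $r_{0,b}=0$. For $x\in[0,1]$, we have
\begin{equation}\label{eq:maximal}
x\leqslant\big\{p_0\Phi(p_0x+p_1q_{a,b-1})+p_1r_{a-1,b}\big\}^m\quad\Longrightarrow\quad q_{a,b}\geqslant x.
\end{equation}
Otherwise, lowering $w(\kappa-a,\kappa-b)$ to $1-x$ would give a function $V$ contradicting Lemma~\ref{lem:compare}.

Theorem~\ref{thm:kite} has two immediate consequences.
\begin{enumerate}[label=(\alph*)]
\item\label{ra} If $N\geqslant1$ and $\sup\{q_{a,b}:b\geqslant Na\}<1$, then no point of $\Delta$ with $\tau<1/N$ is in the kite. Hence $\tau_*\geqslant1/N$.
\item\label{rb} If $N>1$ and $\inf\{q_{a,b}:b\leqslant Na\}>0$, then $w\to1$ at no point of $\Delta$ with $\tau>1/N$. Hence $\sigma_*=0$ and $\tau_*\leqslant1/N$.
\end{enumerate}
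By \eqref{eq:maximal}, induction on $b$, and \ref{rb},
\begin{equation}\label{eq:full}
\text{the kite is the whole square if } x\leqslant p_0^m\Phi(x)^m \text{ for some } x\in(0,1].
\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:binary}}
Let $m=2$ and $\theta=27/32-p_0^2$. Expanding gives
\begin{equation}\label{eq:H}
H(y):=y-p_0^2\Phi(y)^2=y\Big\{\frac{32}{27}\theta+p_0^2\Big(\frac83-y\Big)\Big(y-\frac23\Big)^2\Big\}.
\end{equation}
If $\theta\leqslant0$, then \eqref{eq:full} applies with $x=2/3$.

Suppose that $\theta>0$, and put $\zeta=\theta^2/12$. Since $H(y)\geqslant\theta y$ and $\Phi(y)\leqslant2y$, we have
\begin{equation}\label{eq:input}
\big(p_0\Phi(y)+2\zeta\big)^2\leqslant y-H(y)+12\zeta y\leqslant y-(1-\theta)H(y)\qquad\text{for }\zeta\leqslant y\leqslant1.
\end{equation}
Let $b_0=0$ and $b_a=\inf\{b:q_{a,b}\leqslant\zeta\}$. For $b_{a-1}<b<b_a$, we have $r_{a-1,b}\leqslant2\zeta$. The number $y=p_0q_{a,b}+p_1q_{a,b-1}$ exceeds $\zeta$ and lies in the interval $J_b=[q_{a,b},q_{a,b-1}]$. By \eqref{eq:race} and \eqref{eq:input},
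\begin{equation}\label{eq:decrement}
p_1|J_b|=y-q_{a,b}\geqslant(1-\theta)H(y).
\end{equation}
The right side is at least $(1-\theta)\theta\zeta$. So $b_a-b_{a-1}$ is bounded uniformly in $a$, and $\tau_*>0$ by \ref{ra}. This proves the first assertion.

For the asymptotics, fix $\gamma\in(0,1/100)$, and note that $p_1>2\gamma$. By \eqref{eq:H}, we can choose $\delta\in(0,1/12)$ such that $|H'|\leqslant\gamma$ on $I=[2/3-\delta,2/3+\delta]$ for all small $\theta$. Substituting $y=2/3+\sqrt\theta\,v$ and using dominated convergence gives
\begin{equation}\label{eq:integral}
\Gamma:=\int_I\frac{dy}{H(y)}\sim\frac{3}{2\sqrt\theta}\int_{-\infty}^\infty\frac{dv}{\frac{32}{27}+\frac{27}{16}v^2}=\frac{3\pi}{2\sqrt{2\theta}}\qquad\text{as }\theta\downarrow0.
\end{equation}

\medskip\noindent\emph{Lower bound on $\tau_*$.}
We count the indices $b$ with $b_{a-1}<b<b_a$. If $y\notin I$, then $H(y)\geqslant\delta^2y/2$ for small $\theta$. By \eqref{eq:decrement}, the ratio $q_{a,b-1}/q_{a,b}$ is then bounded away from $1$, so there are $O(\log(1/\theta))$ such indices. There are at most two indices with $y\in I$ and $J_b\not\subset I$. If $J_b\subset I$, then \eqref{eq:decrement} gives
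\[
\max_{J_b}H\leqslant\Big(\frac{p_1}{1-\theta}+\gamma\Big)|J_b|,\qquad\text{so that}\qquad\int_{J_b}\frac{dy}{H(y)}\geqslant\Big(\frac{p_1}{1-\theta}+\gamma\Big)^{-1}.
\]
The intervals $J_b$ have disjoint interiors. Hence $b_a-b_{a-1}\leqslant(p_1+\gamma+o(1))\Gamma$, uniformly in $a$. By \ref{ra},
\[
1/\tau_*\leqslant(p_1+\gamma+o(1))\Gamma.
\]

\medskip\noindent\emph{Upper bound on $\tau_*$.}
Let $b'_0=0$ and $b'_a=\max\{b\geqslant0:q_{a,b}\geqslant1/2\}$. For $1\leqslant b\leqslant b'_{a-1}$, we have $r_{a-1,b}\geqslant3/4$. Since $p_0\geqslant2/3$, we have $(\frac{15}{16}p_0+\frac34p_1)^2\geqslant\frac34$. By \eqref{eq:maximal} and induction on $b$, it follows that $q_{a,b}\geqslant3/4$ for all $b\leqslant b'_{a-1}$.

Let $x_0=2/3+\delta<3/4$, and define $x_{k+1}=x_k-H(x_k)/(p_1-\gamma)$ until the sequence leaves $I$. If $x_{k+1}\in I$, then $y=p_0x_{k+1}+p_1x_k$ satisfies
\[
H(y)\leqslant H(x_k)+\gamma(x_k-x_{k+1})=p_1(x_k-x_{k+1})=y-x_{k+1}.
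\]
That is, $x_{k+1}\leqslant p_0^2\Phi(y)^2$. By \eqref{eq:maximal} and induction, $q_{a,b'_{a-1}+k}\geqslant x_k>1/2$ for as long as $x_k\in I$.

On $[x_{k+1},x_k]\cap I$, we have $H\geqslant(p_1-2\gamma)(x_k-x_{k+1})$. Each of these intervals thus contributes at most $1/(p_1-2\gamma)$ to $\Gamma$. Hence $b'_a-b'_{a-1}\geqslant(p_1-2\gamma)\Gamma-1$. For small $\theta$, \ref{rb} gives $\sigma_*=0$ and
\[
1/\tau_*\geqslant(p_1-2\gamma)\Gamma-1.
\]

Since $\gamma$ is arbitrary and $p_1\to1-3\sqrt6/8$, the two bounds and \eqref{eq:integral} prove the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:large}}
For (ii), take $x=(1+\gamma/2)(\log m)/m$. Then $\Phi(x)^m\geqslant1-m(1-x)^m\geqslant1-m^{-\gamma/2}$. For large $m$, this gives $p_0^m\Phi(x)^m\geqslant(\nu/m)(1-m^{-\gamma/2})\geqslant x$, and \eqref{eq:full} applies.

For (i), we use two results of \cite{KPRS}, both for $p_{-1}=0$. By Theorem~4.4 there, the game on $T_m$ with $\kappa=2$ is drawn with positive probability if and only if $\nu>(1+1/m)^{m-1}$. This holds when $\nu\geqslant e$, and that game is the same as the game from $(\kappa-1,\kappa-1)$ with target $\kappa$. By Theorem~4.2 there, if $d^\kappa_{i,j}=0$ for some $(i,j)$, then $d^\kappa_{i',j'}=0$ for all $(i',j')\in\Lambda$ with $i'\geqslant i$ and $j'\geqslant j$. So all the probabilities of draw are positive.

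To see that the kite is empty, put $t=(1-\gamma/2)(\log m)/m$. By \ref{ra} with $N=1$, it suffices to show that $q_{a,a}\leqslant t$ for all $a$. Since $e^{-mp_1}\geqslant p_0^m\geqslant1/m$, we have $p_1\leqslant(\log m)/m$.

First, $q_{1,1}\leqslant p_0^m\leqslant t$. Suppose that $q_{a,a}\leqslant t$. Then $r_{a-1,a+1}\leqslant r_{a,a+1}\leqslant\Phi(t)$, so for large $m$,
\[
q_{a,a+1}\leqslant\Phi(t)^m\leqslant\exp\{-m(1-t)^m\}\leqslant\exp\{-m^{\gamma/4}\}.
\]
Putting this back into \eqref{eq:race} gives $r_{a,a+1}\leqslant m(q_{a,a+1}+p_1t)\leqslant2(\log m)^2/m$. Therefore
\[
q_{a+1,a+1}\leqslant(p_0+p_1r_{a,a+1})^m\leqslant\frac\nu m\exp\Big\{\frac{2(\log m)^3}{p_0m}\Big\}\leqslant t,
\]
provided that $m$ is large in terms of $\gamma$ alone. This completes the induction. \qed

\subsection{Proof of Corollary~\ref{cor:open}}
By Theorem~\ref{thm:binary}, we can fix a weight distribution with $p_{-1}=0$ and $\theta>0$ whose kite is non-empty. By Theorem~\ref{thm:semi}, the kite is non-empty for all nearby distributions. It remains to show that it is not the whole square for any of them.

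Keep $\zeta=\theta^2/12$, and let $u(i,j)=(1-\zeta)\mathbf 1_{\{i\geqslant0\}}$. For the fixed distribution, $Q^nu=f^n(1-\zeta)\geqslant1-\zeta$ on $\{i\geqslant0\}$, because $1-\zeta>\alpha=(\sqrt5-1)/2$. The numbers $y_n=1-Q^nu(-1,0)$ therefore satisfy $y_{n+1}\leqslant(p_0\Phi(y_n)+2\zeta)^2$. By \eqref{eq:input}, $y_n<\zeta$ for some $n$. This strict inequality persists for all nearby distributions.

For these, $Q^nu$ is a non-decreasing function of $i$ alone, so $Q^nu\geqslant u(\cdot+(1,0))$. Iterating gives $Q^{kn}u(-k,j)\geqslant1-\zeta$ for all $k\geqslant1$ and all $j$.

Now $w\geqslant u(\cdot-(\kappa,0))$ on $\Z^2$, and $w\geqslant Qw$ on $\{i\geqslant1,\ j\leqslant\kappa-1\}$. Hence
\[
w(\kappa-k,j)\geqslant Q^{kn}w(\kappa-k,j)\geqslant1-\zeta\qquad\text{whenever } kn<\min\{\kappa-k,\kappa-j\}.
\]
Points of the square close to $(1,0)$ are therefore not in the kite. So the kite is proper throughout a neighbourhood of the fixed distribution. This neighbourhood contains a non-empty open set on which $p_{-1}$, $p_0$ and $p_1$ are all positive. \qed

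\end{document}
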